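# Regret in the Multi-Period Newsvendor Model with Demand and Yield Randomness: Long Lead Times and High Service Levels

Claude

*Autonomous unpublished manuscript*

We study the long-run average cost of the multi-period newsvendor model with backorders, lead time $L$, and stochastically proportional yield. Demand is bounded and orders are uncapacitated. The demand and yield pairs are independent over time, and their joint distributions may vary arbitrarily within an ambiguity set. Regret is measured against the best policy that knows these distributions. We solve the model in two asymptotic regimes.

In the first regime, only means and covariances are known, the yield has standard deviation $\sigma_u>0$, and demand is not proportional to yield. For fixed costs and $L\to\infty$, the optimal cost is of order $\sqrt L$, and we determine it up to $O(L^{-1/5})$. A linear rule with inflation factor $1/(\sigma_u\sqrt{L+1})$ has worst-case regret $O(L^{-1/5})$. The customary factor, the reciprocal of the mean yield, has regret of order at least $\sqrt L$.

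In the second regime, a yield below $\varepsilon$ has probability of order $\varepsilon^k$, and such yields coincide often enough with demand near its maximum $\bar v$. For fixed $L$ and a growing ratio $b/h$ of backorder to holding cost, the optimal cost is $h\bar v\,[\ln\ln(b/h)/\ln\lambda+O(1)]$, where $\lambda^L(\lambda-1)=k/2$. An explicit nonlinear rule has regret $O(h\bar v)$. If demand also has a bounded conditional density, every linear inflation rule has cost of order at least $h\bar v\ln(b/h)/\ln\ln(b/h)$.

*Key words:* yield randomness; minimax regret; multi-period inventory control; linear inflation rule; lead time; asymptotic optimality

---

## 1. Introduction

A firm with an unreliable supplier receives a random fraction of each order, and it rarely knows the joint distribution of this fraction and its demand. The *minimax regret* criterion asks for a decision that is nearly optimal under every distribution consistent with the available information. For a single period with only demand randomness, Yue et al. (2006) and Perakis and Roels (2008) solve this problem under moment information. Fiechtner and Blanchet (2025) treat Wasserstein balls of finite order. Chen and Xie (2021), whose work is our starting point, solve the single-period model with both demand and yield randomness over a type-$\infty$ Wasserstein ball. They leave open how moment-based regret models can accommodate yield, and they point to richer inventory models as a next step.

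The basic multi-period model is difficult even when the distribution is known; see the survey of Yano and Lee (1995). Henig and Gerchak (1990) show that its optimal policy is not of order-up-to type. With a lead time, the state must also record every outstanding order, because each one carries its own yield risk. The literature has therefore concentrated on *linear inflation rules*, which multiply the shortfall of the inventory position by a constant, usually the reciprocal of the mean yield (Bollapragada and Morton 1999, Zipkin 2000). Huh and Nagarajan (2010) show how to optimize the threshold of such a rule and report good numerical performance. Inderfurth and Kiesmüller (2015) compute thresholds under positive lead times. Inderfurth and Transchel (2007) observe numerically that particular myopic heuristics deteriorate at high service levels. These studies leave open how large the optimal cost is and whether the best linear rule stays close to it.

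For lost-sales systems, such questions have been answered by letting the penalty or the lead time grow (Huh et al. 2009, Goldberg et al. 2016). Bu et al. (2020) extend the long-lead-time optimality of constant orders to lost-sales systems with random supply. That conclusion cannot hold with backorders, where a constant order turns the inventory into a random walk. We are not aware of an earlier policy that is proved asymptotically optimal, in either regime, for the backorder model with proportional yield.

This paper gives such policies and bounds their *additive* regret. Throughout, demand is bounded, orders are uncapacitated, and periods are independent but need not be identically distributed. There are three main results.

1. **Long lead times.** Fix the costs, means and covariances, with a nonconstant yield to which demand is not proportional. We determine the optimal cost up to an error that vanishes as $L\to\infty$. One linear rule, computed from the moments alone, has vanishing regret against all informed policies (Theorem 1). Its inflation factor is governed by the standard deviation of the yield and tends to zero.

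2. **High service levels.** Fix the lead time, and let the yield have a polynomial lower tail in the sense of (2) below. The optimal cost grows as $\ln\ln(b/h)$. We find the leading constant for every lead time, with a bounded remainder. A rule whose orders grow doubly exponentially in the shortfall has bounded regret (Theorem 2).

3. **Limits of linear inflation.** In the first regime, any inflation factor that stays bounded away from zero loses a constant fraction of the optimal cost (Theorem 3). In the second, if demand has a bounded conditional density, even the best-tuned linear rule is worse than optimal by an unbounded factor (Theorem 4).

Several ingredients have precedents. Damped ordering is a known response to capacity costs (Boute and Van Mieghem 2015), and Wang (2026) studies it under random lead times with order crossover. Our first regime leads to a linear-quadratic problem with delay and multiplicative noise, a class studied by Zhang et al. (2015). The Fourier estimates are classical (Petrov 1975). The idea of spending heavily on rare events to obtain doubly exponential reliability appears in feedback coding (Gallager and Nakiboğlu 2010). Our induction over shortfall levels resembles arguments for load balancing (Azar et al. 1999, Vöcking 2003). The main work here lies in the matching lower bounds, which must hold for every history-dependent policy.

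**Notations.** We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The indicator of an event is $\mathbb I\{\cdot\}$, and $\|\cdot\|$ is the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the policy, the initial state, or the choice of distributions from the ambiguity set.

## 2. Model Formulation, Ambiguity Sets, and Decision Criterion

### 2.1. Model Formulation

In period $t=1,2,\dots$, the yield and demand $(u_t,v_t)\in[0,1]\times[0,\bar v]$ have joint distribution $\mathbb P_t$. Pairs from different periods are independent. We call $\mathbf P=(\mathbb P_t)_{t\ge1}$ the *environment*.

The lead time is an integer $L\ge0$, and we put $n=L+1$. Let $x_t\ge0$ be the order due in period $t$. It is placed at the start of period $t-L$, and its yield is observed on arrival. The net inventory evolves as
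$$I_t=I_{t-1}+u_tx_t-v_t .$$
The initial state $I_0,x_1,\dots,x_L$ is deterministic and arbitrary.

Let $\mathcal H_t$ be generated by the first $t$ pairs and an independent random seed. A *policy* $\pi$ chooses an $\mathcal H_{t-n}$-measurable $x_t$ for each $t\ge n$. For $h,b>0$ and $g(z)=hz^++bz^-$, define
$$J(\pi,\mathbf P)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[g(I_t)],\qquad J^*(\mathbf P)=\inf_\pi J(\pi,\mathbf P).$$

LEMMA 1. *If $J(\pi,\mathbf P)<\infty$, then $\mathbb E|I_T|/\sqrt T$ is bounded in $T$.*

Under every policy of finite cost, expected deliveries therefore match expected demand up to $o(T)$. For this reason we omit a purchase cost per delivered unit.

It is convenient to have a linear notion of time average. We write $\langle X_t\rangle$ for the limit of $T^{-1}\sum_{t\le T}\mathbb E[X_t]$ along a free ultrafilter on the horizons $T$, dropping any undefined initial terms. The ultrafilter is fixed within each proof, and it can be chosen so that one prescribed sequence of averages attains its upper limit.

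This operation is monotone, is linear where finite, and obeys the Markov and Hölder inequalities. We always have $\langle g(I_t)\rangle\le J(\pi,\mathbf P)$. For an integrable process, a time shift preserves $\langle X_t\rangle$ if $\mathbb E|X_T|=o(T)$, and a delay cannot increase it if $X_t\ge0$.

### 2.2. Ambiguity Sets

**Moment information.** The set $\mathcal F_{\mathrm M}$ contains all distributions on $[0,1]\times[0,\bar v]$ with given means $(\mu,\nu)$ and a given covariance matrix. We assume that it is nonempty and that
$$\sigma_u^2\triangleq\operatorname{Var}(u)>0,\qquad \sigma^2\triangleq\operatorname{Var}(\nu u/\mu-v)>0. \tag{1}$$
The second condition excludes only a demand that is exactly proportional to the yield.

**Tail information.** Given $k>0$ and $M\ge1$, the set $\mathcal F_{\mathrm T}$ contains all distributions on $[0,1]\times[0,\bar v]$ such that, for all $\varepsilon,\delta\in(0,1]$,
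$$\mathbb P[u\le\varepsilon]\le M\varepsilon^k,\qquad \mathbb P[u\le\varepsilon,\ v\ge(1-\delta)\bar v]\ge\varepsilon^k\delta^M/M. \tag{2}$$
For large enough $M$, this covers a beta yield with first parameter $k$ together with an independent demand that is constant or a scaled beta variable. With $k=1$ and $M=2$, it covers uniform marginals on $[0,1]$ and $[0,\bar v]$ joined by any Farlie–Gumbel–Morgenstern copula.

### 2.3. Decision Criterion and Linear Inflation Rules

Let $\mathcal F^\infty$ be the set of environments with every $\mathbb P_t\in\mathcal F$. The worst-case regret of a policy and the minimax regret are
$$\gamma(\pi)=\sup_{\mathbf P\in\mathcal F^\infty}\{J(\pi,\mathbf P)-J^*(\mathbf P)\},\qquad\gamma^*=\inf_\pi\gamma(\pi).$$
The benchmark knows all future distributions. The firm cannot learn them, since they may change arbitrarily.

A *linear inflation rule* with factor $F>0$ and threshold $S\in\mathbb R$ orders
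$$x_t=F\,(S-Y_t)^+,\qquad Y_t=I_{t-n}+\mu\sum_{j=t-L}^{t-1}x_j. \tag{3}$$
Here $Y_t$ is the inventory position when the order is placed. Under $\mathcal F_{\mathrm M}$, the weight $\mu$ is the mean yield. Under $\mathcal F_{\mathrm T}$, we allow any weight $\mu\in[0,1]$.

## 3. Minimax Regret Model with a Long Lead Time

In this section $\mathbf P\in\mathcal F_{\mathrm M}^\infty$ and $n$ is sufficiently large. The threshold for $n$ and all constants depend only on $h$, $b$, $\bar v$ and the given moments. Put
$$\rho=\frac{\sigma_u}{\mu},\qquad\beta=\Phi^{-1}\Big(\frac b{b+h}\Big),\qquad K=(b+h)\phi(\beta),$$
$$y^\circ=\beta\sigma\sqrt n,\qquad\kappa=\frac K{2\sigma\sqrt n},\qquad\alpha=\frac1{\rho\sqrt n}.$$

### 3.1. Properties of the Lead-Time Cost

We center the primitives and the orders by setting
$$w_t=\nu u_t/\mu-v_t,\qquad e_t=u_t/\mu-1,\qquad a_t=\mu x_t-\nu,\qquad\xi_t=w_t+a_te_t.$$
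The variables $w_t$ and $e_t$ are bounded and have mean zero. Their variances are $\sigma^2$ and $\rho^2$, and their covariance $\eta$ is determined by the given moments. Moreover, $I_t=I_{t-1}+a_t+\xi_t$.

Let $\mathbf a_t=(a_{t-L},\dots,a_t)$ and $z_t=I_{t-n}+\sum_{j=t-L}^ta_j-y^\circ$. Both are $\mathcal H_{t-n}$-measurable, and
$$I_t=y^\circ+z_t+\sum_{j=t-L}^t\xi_j,\qquad z_{t+1}=z_t+a_{t+1}+\xi_{t-L}. \tag{4}$$
It follows that $\mathbb E[g(I_t)\mid\mathcal H_{t-n}]=G_t(z_t,\mathbf a_t)$, where for deterministic $(z,\mathbf a)\in\mathbb R\times\mathbb R^n$,
$$G_t(z,\mathbf a)=\mathbb E\Big[g\Big(y^\circ+z+\sum_{j=t-L}^t(w_j+a_je_j)\Big)\Big].$$
We write $r=z^2+\rho^2\|\mathbf a\|^2$ and $A=n^{-1/2}\sum_ja_j$. Their values at $(z_t,\mathbf a_t)$ are $r_t$ and $A_t$.

LEMMA 2. *For all $(z,\mathbf a)$,*
$$\big|G_t(z,\mathbf a)-G_t(0,\mathbf 0)-\kappa(r+2\eta\sqrt nA)\big|\le C\Big(\frac{1+(1+|A|)\sqrt r}{\sqrt n}+\frac{r^{3/2}}n\Big).$$
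*In addition,*
$$G_t(0,\mathbf 0)=K\sigma\sqrt n-\frac{K\beta}{6\sigma^2n}\sum_{j=t-L}^t\mathbb E[w_j^3]+O(n^{-1/2}).$$

Let $J^\circ(\mathbf P)$ be the upper limit of the time averages of $G_t(0,\mathbf 0)$. By Lemma 2,
$$J^\circ(\mathbf P)=K\sigma\sqrt n+\frac{K\varsigma(\mathbf P)}{6\sigma^2}+O(n^{-1/2}),\qquad\varsigma(\mathbf P)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[-\beta w_t^3]. \tag{5}$$

The quadratic approximation alone cannot give a lower bound for all policies. The true cost grows only linearly, so a policy might gain by making rare, very large corrections. Convexity provides a bound that remains useful for such policies.

LEMMA 3. *There is a constant $\delta_1>0$ such that, for $\sqrt n\le R\le\delta_1n$ and all $(z,\mathbf a)$,*
$$G_t(z,\mathbf a)\ge G_t(0,\mathbf 0)+2\kappa\eta\sqrt nA+\kappa\psi_R(r)-C(1+|A|)\frac{R^{3/2}}n,$$
*where $\psi_R(r)=\min\{r,\sqrt{Rr}/2\}$.*

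Testing this inequality against a bounded dual process gives the following result.

PROPOSITION 1. *Every policy satisfies $J(\pi,\mathbf P)\ge J^\circ(\mathbf P)+K\sigma\rho/2-Cn^{-1/5}$.*

### 3.2. A Moment-Based Rule with Vanishing Regret

The *damped rule* $\pi_{\mathrm D}$ orders
$$x_t=\Big(\frac\nu\mu+\frac{L\nu+\beta\sigma\sqrt n-Y_t}{\sigma_u\sqrt n}\Big)^+. \tag{6}$$
It is the linear inflation rule with $F=1/(\sigma_u\sqrt n)$ and $S=L\nu+(\beta\sigma+\nu\rho)\sqrt n$.

PROPOSITION 2. *The damped rule satisfies $J(\pi_{\mathrm D},\mathbf P)\le J^\circ(\mathbf P)+K\sigma\rho/2+Cn^{-1/4}$.*

Combining the two propositions with (5) proves our first main result.

THEOREM 1. *Fix $h$, $b$, $\bar v$ and moments satisfying (1). As $n=L+1\to\infty$, uniformly over $\mathbf P\in\mathcal F_{\mathrm M}^\infty$,*
$$J^*(\mathbf P)=K\sigma\sqrt n+\frac{K\sigma\rho}2+\frac{K\varsigma(\mathbf P)}{6\sigma^2}+O(n^{-1/5}).$$
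*Moreover, $\gamma^*\le\gamma(\pi_{\mathrm D})=O(n^{-1/5})$ under the ambiguity set $\mathcal F_{\mathrm M}$.*

REMARK 1. A correction $a_t$ stays in the pipeline for $n$ periods and adds yield variance in each of them. By Lemma 2, the firm in effect minimizes the average of $z_t^2+n\rho^2a_t^2$. This leads it to correct only the fraction $\alpha$ of a discrepancy in each period. The term $K\sigma\rho/2$ is the resulting cost of controlling inventory through an unreliable supplier. Third moments change the optimal cost by a constant, but the value of knowing them tends to zero. $\diamond$

## 4. Minimax Regret Model with a High Service Level

In this section $\mathbf P\in\mathcal F_{\mathrm T}^\infty$ and $b/h$ is sufficiently large. The threshold for $b/h$ and all constants depend only on $L$, $k$ and $M$. Let $\lambda$ be the unique root greater than one of
$$\lambda^L(\lambda-1)=\frac k2,\qquad\text{and put}\qquad S_b=\bar v\,\frac{\ln\ln(b/h)}{\ln\lambda}. \tag{7}$$

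### 4.1. The Escalation Rule

Let $D_t=(S_b-I_t)/\bar v$ be the shortfall, measured in periods of maximal demand. Let $q=(2\mathrm e\lambda M\,\Gamma(k+1))^{1/k}$, where $\Gamma$ is the gamma function. The *escalation rule* $\pi_{\mathrm E}$ orders
$$x_{t+n}=q\,\bar v\exp(\lambda^{D_t})\,\mathbb I\{D_t\ge0\}. \tag{8}$$
It uses only the current net inventory and ignores the pipeline.

PROPOSITION 3. *The escalation rule satisfies $J(\pi_{\mathrm E},\mathbf P)\le hS_b+Ch\bar v$.*

### 4.2. Optimality of Escalation

A large delivery takes a long time to sell, so its total holding cost is quadratic in its size. This limits how often any policy can place large orders.

LEMMA 4. *For every policy of finite cost, every $y\in\mathbb R$ and every $m>0$,*
$$\langle x_t\,\mathbb I\{x_t>m\}\rangle\le\frac{C\bar v\,(\bar v+\langle|I_t-y|\rangle)}m.$$

Since large orders are rare, a run of sufficiently poor yields exhausts the stock of any policy. Estimating the probability of such a run gives the matching lower bound.

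PROPOSITION 4. *Every policy satisfies $J(\pi,\mathbf P)\ge hS_b-Ch\bar v$.*

Propositions 3 and 4 prove our second main result.

THEOREM 2. *Fix $L\ge0$, $k>0$ and $M\ge1$. As $b/h\to\infty$, uniformly over $\mathbf P\in\mathcal F_{\mathrm T}^\infty$,*
$$J^*(\mathbf P)=h\bar v\Big(\frac{\ln\ln(b/h)}{\ln\lambda}+O(1)\Big).$$
*Moreover, $\gamma^*\le\gamma(\pi_{\mathrm E})=O(h\bar v)$ under the ambiguity set $\mathcal F_{\mathrm T}$.*

REMARK 2. Equation (7) has a simple interpretation. On an event of probability $Q$, the firm can afford an order of size about $Q^{-1/2}$. That order fails to cover demand with probability about $Q^{k/2}$. Orders react with a delay, so the probability of $j$ consecutive failures behaves like $Q_j\approx Q_{j-1}Q_{j-n}^{k/2}$. Hence $-\ln Q_j$ grows like $\lambda^j$. For a uniform yield, $\lambda=3/2$ when $L=0$ and $\lambda=(1+\sqrt3)/2$ when $L=1$. $\diamond$

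## 5. Comparison with Linear Inflation Rules

### 5.1. Long Lead Times

The model has no explicit cost of order variability. Nevertheless, every nearly optimal policy must keep its orders nearly constant.

THEOREM 3. *In the setting of Section 3, every policy of finite cost satisfies*
$$J(\pi,\mathbf P)-J^*(\mathbf P)\ge c\sqrt n\,\Big(\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|x_t-\nu/\mu|\Big)^2-C.$$
*Every linear inflation rule with factor $F$ and any threshold satisfies*
$$J(\pi,\mathbf P)-J^*(\mathbf P)\ge c\min\{F,1\}^2\sqrt n-C.$$

In particular, the customary factor $F=1/\mu$ loses a constant fraction of the optimal cost in every environment.

REMARK 3. The loss is explicit when demand is constant and $|u_t-\mu|\le\mu/2$. Take $F=1/\mu$ and an initial state for which $x_1=\dots=x_n=\nu/\mu$. By induction, $a_{t+n}=-\xi_t=-e_t(\nu+a_t)\in[-\nu,\nu]$, and $z_t$ is constant. The $n$ terms $\xi_j$ in (4) are then bounded and independent, and their variances converge to $\sigma^2/(1-\rho^2)$.

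By the central limit theorem, the cost with the best threshold, divided by $J^*$, tends to $(1-\rho^2)^{-1/2}$. For a yield equally likely to be $1/3$ or $1$, the loss exceeds 15%. $\diamond$

### 5.2. High Service Levels

In the second regime, retuning the linear rule is not enough.

THEOREM 4. *In the setting of Section 4, suppose also that under each $\mathbb P_t$ the conditional density of demand given yield exists and is at most $M/\bar v$. Then every rule (3), with parameters that may depend on $b$, $h$ and $\mathbf P$, satisfies*
$$J(\pi,\mathbf P)\ge c\,h\bar v\,\frac{\ln(b/h)}{\ln\ln(b/h)}.$$
*Hence the cost of the best linear inflation rule, divided by $J^*(\mathbf P)$, tends to infinity with $b/h$.*

This ratio may grow very slowly, so the theorem is consistent with the good performance reported for linear rules at moderate service levels. It shows that they admit no constant-factor guarantee that is uniform in the costs.

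## 6. Conclusion

The two regimes require different information and different policies. With a long lead time, two moments suffice and the firm should damp its orders. At a high service level, under (2), the tail of the yield and the maximal demand determine the leading cost, and the firm should escalate its orders.

Our results are asymptotic, and they do not cover the case where $L$ and $b/h$ grow together. We do not claim that the exponent $1/5$ is sharp. The escalation rule relies on unlimited order capacity. The joint regime, unbounded demand, and the exact single-period regret problem under moment information are not resolved here.

## Appendix A. Proofs

We suppress the arguments of $J$, $J^*$ and $J^\circ$. In the proofs that concern $\mathcal F_{\mathrm M}$, the constant $\bar w$ is a bound on $|w_t|$.

*Proof of Lemma 1.* The inventory falls by at most $\bar v$ per period. Hence $I_T^+\le I_{T+j}^++j\bar v$ and $I_T^-\le I_{T-j}^-+j\bar v$. Summing over $1\le j\le m=\lfloor\sqrt T\rfloor$ gives
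$$m\,\mathbb E|I_T|\le\sum_{t=0}^{2T}\mathbb E|I_t|+2m^2\bar v.$$
The right side grows at most linearly in $T$. $\square$

*Proof of Lemma 2.* Drop the index $t$ and number the window by $j=1,\dots,n$. Note that $|A|\le\sqrt r/\rho$ and $|\eta|\le\sigma\rho$.

Suppose first that $r>\sigma^2n/25$. Since $g$ is Lipschitz, $|G(z,\mathbf a)-G(0,\mathbf 0)|\le C\sqrt r$. The left side of the claimed inequality is then at most $C(\sqrt r+r/\sqrt n)\le Cr^{3/2}/n$.

From now on let $r\le\sigma^2n/25$. Put $\xi_j=w_j+a_je_j$, $V=\sum_j\mathbb E[\xi_j^2]$ and $\Lambda=\sum_j\mathbb E[\xi_j^3]$. Then
$$\Theta\triangleq V-n\sigma^2=2\eta\sqrt nA+\rho^2\|\mathbf a\|^2,\qquad|\Theta|\le2\sigma\sqrt{nr}+r\le n\sigma^2/2.$$
Define $\Psi(y,V)=\int g(y+\sqrt Vs)\phi(s)\,ds$.

*Step 1.* We show that, at $y=y^\circ+z$,
$$G(z,\mathbf a)=\Psi(y,V)+\frac\Lambda6\Psi_{yyy}(y,V)+O(n^{-1/2}+r^{3/2}/n). \tag{9}$$
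Let $\chi_j(\omega)$ be the characteristic function of $\xi_j$. Let $\hat\chi_j$ be that of a centered normal variable with the same variance. Put $\chi=\prod_j\chi_j$, $\hat\chi=\prod_j\hat\chi_j$, and $\tilde\chi=\hat\chi\cdot(1-\mathrm i\Lambda\omega^3/6)$.

The first two terms on the right of (9) are the integral of $g(y+\cdot)$ against the signed measure with transform $\tilde\chi$. This measure has mass one and mean zero. The function $g$ is a linear combination of $s$ and
$$|s|=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2}\,d\omega.$$
The error in (9) is therefore at most $C\int_0^\infty|\chi-\tilde\chi|\,\omega^{-2}d\omega$.

Call $j$ *regular* if $\rho|a_j|\le\sigma/2$. At least $n/2$ indices are regular. For each of them, $|\xi_j|\le C$ and $\operatorname{Var}(\xi_j)\ge\sigma^2/4$. Thus there is a constant $\omega_0>0$ such that $|\chi_j|,\hat\chi_j\le\exp(-\sigma^2\omega^2/16)$ for regular $j$ and $|\omega|\le\omega_0$. On this range, any product containing one of $\chi_j,\hat\chi_j$ for all but at most two indices has modulus at most $C\exp(-cn\omega^2)$.

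Write $\theta_j=1+|a_j|$ and $m_i=\sum_j\theta_j^i$, so that $m_i\le C(n+r^{i/2})$ for $i=3,4,5$. Taylor's theorem gives
$$\chi_j-\hat\chi_j=-\tfrac{\mathrm i}6\mathbb E[\xi_j^3]\omega^3+O(\theta_j^4\omega^4),\qquad|\chi_j-\hat\chi_j|\le C\theta_j^3|\omega|^3,\qquad1-\hat\chi_j\le C\theta_j^2\omega^2.$$
We have $\chi-\hat\chi=\sum_j(\chi_j-\hat\chi_j)\Pi_j$, where $\Pi_j=\prod_{i<j}\chi_i\prod_{i>j}\hat\chi_i$. For $|\omega|\le\omega_0$, telescoping once more gives
$$|\Pi_j-\hat\chi|\le C\mathrm e^{-cn\omega^2}(m_3|\omega|^3+\theta_j^2\omega^2).$$
Consequently,
$$|\chi-\tilde\chi|\le C\mathrm e^{-cn\omega^2}(m_4\omega^4+m_5|\omega|^5+m_3^2\omega^6).$$
Since $r\le Cn$, the range $[0,\omega_0]$ contributes at most
$$C(m_4n^{-3/2}+m_5n^{-2}+m_3^2n^{-5/2})\le C(n^{-1/2}+r^{3/2}/n).$$

On $[\omega_0,\infty)$, the contribution of $\tilde\chi$ is exponentially small, because $V\ge n\sigma^2/2$ and $|\Lambda|\le Cn^{3/2}$. To treat $\chi$, divide the regular indices into two groups of size at least $\lfloor n/4\rfloor$. Let $f_1$ and $f_2$ be the squared moduli of the corresponding products of the $\chi_j$. They are nonnegative characteristic functions, and $|\chi|\le(f_1+f_2)/2$.

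The function $\tau(\omega)=(1-|\omega|/\omega_0)^+$ has a nonnegative Fourier transform. Hence, for every real $s$ and $i=1,2$,
$$\int\tau(\omega)f_i(s+\omega)\,d\omega\le\int\tau(\omega)f_i(\omega)\,d\omega\le Cn^{-1/2}.$$
The integral of $|\chi|$ over any interval of length $\omega_0$ is thus $O(n^{-1/2})$. Summing over consecutive intervals with the weight $\omega^{-2}$ proves (9).

*Step 2.* We have $\Psi_{yy}=(b+h)\phi(y/\sqrt V)/\sqrt V$ and $\Psi_V=\Psi_{yy}/2$. For $V\ge n\sigma^2/2$ and $2\le i\le5$, it follows that $|\partial_y^i\Psi|\le Cn^{-(i-1)/2}$. At $(y^\circ,n\sigma^2)$,
$$\Psi=K\sigma\sqrt n,\qquad\Psi_y=0,\qquad\Psi_{yy}=2\kappa,\qquad\Psi_{yyy}=-\frac{K\beta}{n\sigma^2}.$$
Together with (9), this proves the formula for $G(0,\mathbf 0)$.

Next, Taylor's theorem gives
$$\Psi(y^\circ+z,V)=K\sigma\sqrt n+\kappa(z^2+\Theta)+O\Big(\frac{|z|^3+|z||\Theta|}n+\frac{\Theta^2}{n^{3/2}}\Big).$$
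Here $z^2+\Theta=r+2\eta\sqrt nA$. Using both $|\Theta|\le C\sqrt{nr}$ and $|\Theta|\le C(\sqrt n|A|+r)$, we bound the remainder by $C(|A|\sqrt{r/n}+r^{3/2}/n)$.

Finally, let $\Lambda_0=\sum_j\mathbb E[w_j^3]$. Then $|\Lambda_0|\le Cn$ and $|\Lambda-\Lambda_0|\le C(\sqrt{nr}+r^{3/2})$. The values of $\Psi_{yyy}$ at $(y^\circ+z,V)$ and $(y^\circ,n\sigma^2)$ differ by $O(\sqrt r/n^{3/2})$. The second term of (9) therefore differs from its value at the origin by $O(\sqrt{r/n}+r^{3/2}/n)$. Adding the errors completes the proof. $\square$

*Proof of Lemma 3.* Since $R\ge\sqrt n$, we have $n^{-1/2}\le\sqrt{R/n}\le R^{3/2}/n$. By Lemma 2, there is a constant $C_1$ such that the convex function
$$H(z,\mathbf a)=G_t(z,\mathbf a)-G_t(0,\mathbf 0)-2\kappa\eta\sqrt nA+C_1(1+|A|)R^{3/2}/n$$
satisfies $H\ge\kappa r$ whenever $r\le R$. Choose $\delta_1$ so small that $R\le\delta_1n$ implies $H(0,\mathbf 0)\le\kappa R/2$.

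If $r>R$, put $\theta=\sqrt{R/r}$. Convexity gives
$$\kappa R\le H(\theta z,\theta\mathbf a)\le\theta H(z,\mathbf a)+\kappa R/2,$$
so $H(z,\mathbf a)\ge\kappa\sqrt{Rr}/2$. In both cases $H\ge\kappa\psi_R(r)$. $\square$

*Proof of Proposition 1.* Since $J^\circ=K\sigma\sqrt n+O(1)$, we may assume $J\le2K\sigma\sqrt n$. Choose the ultrafilter so that $\langle G_t(0,\mathbf 0)\rangle=J^\circ$.

*Step 1.* We have $\mathbb E[a_t]=\mathbb E[I_t-I_{t-1}]$, $a_t\ge-\nu$, and $y^\circ+z_t=\mathbb E[I_t\mid\mathcal H_{t-n}]$. Lemma 1 therefore gives
$$\mathbb E|a_T|+\mathbb E|z_T|=o(T),\qquad\langle a_t\rangle=\langle A_t\rangle=0,\qquad\bar a\triangleq\langle|a_t|\rangle\le2\nu.$$
Also $\sqrt nA_t=\mathbb E[I_t\mid\mathcal H_{t-n}]-I_{t-n}$, so $\langle|A_t|\rangle\le2\langle|I_t|\rangle/\sqrt n\le C$. Averaging Lemma 3 yields, for $\sqrt n\le R\le\delta_1n$,
$$J\ge J^\circ+\kappa\langle\psi_R(r_t)\rangle-CR^{3/2}/n. \tag{10}$$
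Furthermore, $\rho\sum_j|a_j|/\sqrt n\le\sqrt r\le\sqrt R/2+2\psi_R(r)/\sqrt R$. Hence
$$\rho\sqrt n\,\bar a\le\sqrt R/2+2\langle\psi_R(r_t)\rangle/\sqrt R. \tag{11}$$

*Step 2.* Take $R=n^{8/15}$ and $B=\sqrt R/12$. Define $p_n=0$ and
$$p_{t+1}=(1-\alpha)p_t+w_{t-L}\,\mathbb I\{|p_t|\le B\}.$$
Then $p_t$ is $\mathcal H_{t-n}$-measurable, and $|p_t|\le B+\bar w\le2B$ for large $n$. It is a geometrically weighted sum of bounded martingale differences. Orthogonality and the Azuma–Hoeffding inequality give
$$\mathbb E[p_t^2]\le\frac{\sigma^2}{\alpha(2-\alpha)}\le\frac{\sigma^2}{2\alpha}+C,\qquad\mathbb P[|p_t|>B]\le2\exp\Big(-\frac{\alpha B^2}{2\bar w^2}\Big)\le C\alpha.$$
The last step uses that $\alpha B^2$ is of order $n^{1/30}$.

By (4) and conditioning on $\mathcal H_{t-n}$,
$$\mathbb E[p_{t+1}(z_{t+1}-a_{t+1})]=(1-\alpha)\mathbb E[p_tz_t]+\mathbb E\big[(\sigma^2+\eta a_{t-L})\,\mathbb I\{|p_t|\le B\}\big].$$
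Step 1 justifies the time shifts, so averaging gives
$$\alpha\langle p_tz_t\rangle-\langle p_ta_t\rangle\ge\sigma^2-C\alpha-|\eta|\bar a. \tag{12}$$

*Step 3.* Consider the vectors
$$\mathbf Z_t=(z_t,\rho a_{t-L},\dots,\rho a_t),\qquad\mathbf W_t=\Big(p_t,-\frac{p_{t-L}}{\sqrt n},\dots,-\frac{p_t}{\sqrt n}\Big).$$
They satisfy $\|\mathbf Z_t\|^2=r_t$ and $\|\mathbf W_t\|^2\le8B^2\le R/16$. The quantity $2\mathbf Z_t\cdot\mathbf W_t-\|\mathbf W_t\|^2$ is therefore at most $r_t$ and at most $\sqrt{Rr_t}/2$. Hence it is at most $\psi_R(r_t)$.

Using $\rho\sqrt n=1/\alpha$, then (12), and then (11), we obtain
$$\begin{aligned}\langle\psi_R(r_t)\rangle&\ge\frac2\alpha\big(\alpha\langle p_tz_t\rangle-\langle p_ta_t\rangle\big)-2\langle p_t^2\rangle\\&\ge\frac{\sigma^2}\alpha-C-|\eta|\sqrt R-\frac{4|\eta|}{\sqrt R}\langle\psi_R(r_t)\rangle.\end{aligned}$$
If $\langle\psi_R(r_t)\rangle\le\sigma^2/\alpha$, the last term has absolute value at most $C\sqrt{n/R}\le C\sqrt R$. In every case, then, $\langle\psi_R(r_t)\rangle\ge\sigma^2/\alpha-C\sqrt R$.

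Substitute this into (10). The claim follows from $\kappa\sigma^2/\alpha=K\sigma\rho/2$ and $\kappa\sqrt R\le CR^{3/2}/n=Cn^{-1/5}$. $\square$

*Proof of Proposition 2.* Choose the ultrafilter so that $\langle g(I_t)\rangle=J$. Put $d_t=Y_t-L\nu-y^\circ=z_t-a_t$. By (4) and (6),
$$a_t=-\min\{\alpha d_t,\nu\},\qquad d_{t+1}=d_t+\zeta_t,\qquad\zeta_t\triangleq a_t+\xi_{t-L}. \tag{13}$$
Here $\mathbb E[\zeta_t\mid\mathcal H_{t-n}]=a_t$ and $|\zeta_t|\le C(1+|a_t|+|a_{t-L}|)$. For each fixed $t$, all these variables are bounded. We take $n$ large, so that $\alpha$ is small.

*Step 1.* Let $U(d)=\int_0^d\min\{\alpha s,\nu\}^5ds\ge0$. Then $U'(d_t)=-a_t^5$. Between $d_t$ and $d_{t+1}$, we have $|U''|\le5\alpha(|a_t|+|\zeta_t|)^4$ almost everywhere. Thus
$$\mathbb E[U(d_{t+1})]\le\mathbb E[U(d_t)]-\mathbb E[a_t^6]+C\alpha\,\mathbb E[1+a_t^6+a_{t-L}^6].$$
Sum over $t\le T$ and absorb the sixth moments on the far right, which is possible for small $\alpha$. Dividing by $T$ gives $\langle a_t^6\rangle\le1$, and hence $\langle\zeta_t^6\rangle\le C$.

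*Step 2.* For an absolute constant $C_0$,
$$\mathbb E[d_{t+1}^4]\le\mathbb E[d_t^4]-4\mathbb E[|d_t|^3|a_t|]+C_0\mathbb E[d_t^2\zeta_t^2+\zeta_t^4].$$
Note that $|a_t|\ge\min\{\alpha|d_t|,\nu\}$. If $C_0\zeta_t^2>|d_t||a_t|$, it follows that $d_t^2\le C(\zeta_t^2/\alpha+\zeta_t^4)$. So in all cases
$$C_0d_t^2\zeta_t^2\le|d_t|^3|a_t|+C(\zeta_t^4/\alpha+\zeta_t^6).$$
Summing the drift inequality gives $\langle|d_t|^3|a_t|\rangle\le C/\alpha$. Now $|a_t|\ge\sqrt\alpha$ whenever $|d_t|\ge\alpha^{-1/2}$, and $|a_t|\le\alpha|d_t|$ always. We conclude that
$$\langle|d_t|^3\rangle\le C\alpha^{-3/2},\qquad\langle|a_t|^3\rangle\le C\alpha^{3/2}. \tag{14}$$

*Step 3.* By (13),
$$\mathbb E[d_{t+1}^2]=\mathbb E[d_t^2]-2\mathbb E|d_ta_t|+\sigma^2+\mathbb E[a_t^2+2\eta a_{t-L}+\rho^2a_{t-L}^2].$$
Hence $2\langle|d_ta_t|\rangle\le\sigma^2+C\sqrt\alpha$. Combining this with $\alpha d_t^2\le|d_ta_t|+\alpha^2|d_t|^3/\nu$ and (14) gives $2\langle d_t^2\rangle\le\sigma^2/\alpha+C\alpha^{-1/2}$.

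Since $|z_t|\le|d_t|$ and $\rho^2a_j^2\le d_j^2/n$, we have $r_t\le d_t^2+n^{-1}\sum_{j=t-L}^td_j^2$. Therefore
$$\langle r_t\rangle\le\sigma^2/\alpha+Cn^{1/4},\qquad\langle r_t^{3/2}\rangle\le Cn^{3/4}.$$

Summing the second identity in (4) gives
$$\sqrt nA_t=z_t-z_{t-n}-\sum_{j=t-2n+1}^{t-n}\xi_j.$$
The $\xi_j$ are martingale differences with $\langle\xi_t^2\rangle\le C$. Thus $\langle A_t^2\rangle\le C$ and $|\langle A_t\rangle|\le2\langle|z_t|\rangle/\sqrt n\le Cn^{-1/4}$. Averaging Lemma 2 and using the Cauchy–Schwarz inequality, we obtain $J\le J^\circ+\kappa\sigma^2/\alpha+Cn^{-1/4}$. $\square$

In the proofs that concern $\mathcal F_{\mathrm T}$, we choose units so that $h=\bar v=1$. Then $\lambda^{S_b}=\ln b$. Condition (2) implies
$$\mathbb E[v_t]\ge\nu_0\triangleq2^{-M-1}/M,\qquad\mathbb P[u_t>u_0]\ge\tfrac12\quad\text{for }u_0\triangleq(2M)^{-1/k}.$$
The first inequality in (2) extends to all $\varepsilon\ge0$.

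*Proof of Proposition 3.* We bound the tail of the shortfall, then the backorders and orders, and finally the excess stock.

*Step 1.* For $d\ge0$, put $f(d)=\exp(-2\lambda^d)(\mathrm e\lambda)^{-d}$. Let $N_t=\sup_{d\ge0}\mathbb P[D_t\ge d]/f(d)$, which is finite because $D_t\le D_0+t$.

Let $t\ge n$ and $d>n$. If $D_t\ge d$, then $D_{t-n}\ge d-n>0$, so $x_t\ge q\exp(\lambda^{d-n})$. We must also have $u_tx_t\le D_{t-1}+1-d$. Since $u_t$ is independent of $D_{t-1}$,
$$\mathbb P[D_t\ge d]\le Mq^{-k}\exp(-k\lambda^{d-n})\,\mathbb E\big[((D_{t-1}+1-d)^+)^k\big].$$
The expectation is at most
$$N_{t-1}\int_0^\infty ks^{k-1}f(d-1+s)\,ds\le N_{t-1}\Gamma(k+1)f(d-1).$$
By (7), $2\lambda^{d-1}+k\lambda^{d-n}=2\lambda^d$, and so $\exp(-k\lambda^{d-n})f(d-1)=\mathrm e\lambda f(d)$. The choice of $q$ now gives $\mathbb P[D_t\ge d]\le N_{t-1}f(d)/2$.

It follows that $N_t\le\max\{1/f(n),N_{t-1}/2\}$. For all sufficiently large $t$, therefore,
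$$\mathbb P[D_t\ge d]\le f(d)/f(n)\qquad\text{for all }d\ge0.$$

*Step 2.* For these $t$, the expected backorder cost is
$$b\,\mathbb E[(D_t-S_b)^+]\le Cb\exp(-2\lambda^{S_b})=C/b.$$
The orders satisfy
$$\mathbb E[x_{t+n}^2]\le C+C\int_0^\infty\lambda^s\exp(2\lambda^s)f(s)\,ds\le C.$$
Each of the finitely many earlier orders is bounded.

*Step 3.* Put $X_\tau=x_{\tau+1}+\dots+x_{\tau+n}$, which is $\mathcal H_\tau$-measurable. Suppose $I_t>S_b$, and let $\tau<t$ be the last time at which $I_\tau\le S_b$. By (8), $x_j=0$ for $\tau+n<j\le t$. Hence
$$I_t-S_b\le X_\tau-(v_{\tau+1}+\dots+v_t).$$
If no such time exists, the same bound holds with $\tau=0$ and with $X_0+|I_0|$ in place of $X_0$.

For a number $X>0$, optional stopping shows that cumulative demand needs at most $(X+1)/\nu_0$ periods in expectation to reach $X$. Thus
$$\sum_{t>\tau}\mathbb E[(X-v_{\tau+1}-\dots-v_t)^+]\le X(X+1)/\nu_0.$$
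Bound $(I_t-S_b)^+$ by the sum of these positive parts over all deterministic $\tau<t$, together with the initial term. Conditioning each summand on $\mathcal H_\tau$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[(I_t-S_b)^+]\le\limsup_{\tau\to\infty}\frac{\mathbb E[X_\tau(X_\tau+1)]}{\nu_0}\le C.$$
Since $g(I_t)\le S_b+(I_t-S_b)^++b(D_t-S_b)^+$, the claim follows. $\square$

*Proof of Lemma 4.* Let $U(z)=\int_0^{z-y}\min\{|s|,m\}\,ds$. This function is nondecreasing and $m$-Lipschitz. Over any interval of length $\ell$ it increases by at least $\ell\min\{\ell,m\}/4$, since the smallest increase occurs on the interval centered at $y$.

Subtracting $v_t$ from $I_{t-1}$ lowers $U$ by at most $|I_{t-1}-y|+1$. If $x_t>m$ and $u_t>u_0$, then adding $u_tx_t$ raises $U$ by at least $u_0^2mx_t/4$. As $u_t$ is independent of $x_t$,
$$\frac{u_0^2m}8\,\mathbb E[x_t\mathbb I\{x_t>m\}]\le\mathbb E[U(I_t)-U(I_{t-1})]+\mathbb E|I_{t-1}-y|+1.$$
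By Lemma 1, the first term on the right has time average zero. $\square$

*Proof of Proposition 4.* We may assume $J\le S_b$. Put $\Delta=2+\langle|I_t-S_b|\rangle$, which is finite. By Lemma 4, there is a constant $C_2\ge1$ such that
$$\langle\mathbb I\{x_t>m\}\rangle\le C_2\Delta/m^2\qquad\text{for all }m>0. \tag{15}$$

*Step 1.* Fix an integer $s\in[0,S_b]$ and suppose that $p_s\triangleq\langle\mathbb I\{I_t\le s\}\rangle$ is positive. Put $N=s+2$, $\delta_j=2^{-j-1}$, and $Q_j=1$ for $j\le0$. For $j=1,\dots,N$, define recursively
$$m_j=\Big(\frac{C_2\Delta}{\delta_j\,p_s\,Q_{j-n}}\Big)^{1/2}\ge1,\qquad Q_j=Q_{j-1}\Big(\frac{\delta_j}{m_j}\Big)^k\frac{\delta_j^M}M.$$

For a given $t$, let $E_j=\{u_{t+j}\le\delta_j/m_j,\ v_{t+j}\ge1-\delta_j\}$ and $E=\bigcap_{j=1}^NE_j$. By (2), $\mathbb P[E_j]\ge Q_j/Q_{j-1}$. If $I_t\le s$, the event $E$ occurs, and $x_{t+j}\le m_j$ for every $j$, then
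$$I_{t+N}\le s-N+2\sum_j\delta_j\le-1.$$

The event $\{I_t\le s\}$ is independent of $E$. The order $x_{t+j}$ is independent of the events $E_i$ with $i>j-n$, so
$$\mathbb P[E\cap\{x_{t+j}>m_j\}]\le\mathbb P[E]\,\mathbb P[x_{t+j}>m_j]/Q_{j-n}.$$
A union bound gives
$$\mathbb P[I_{t+N}\le-1]\ge\mathbb P[E]\Big(\mathbb P[I_t\le s]-\sum_{j=1}^N\frac{\mathbb P[x_{t+j}>m_j]}{Q_{j-n}}\Big).$$
We may replace $\mathbb P[E]$ by its lower bound $Q_N$, because the resulting inequality is trivial when the bracket is negative. Averaging over $t$ and using (15), we obtain
$$\langle\mathbb I\{I_t\le-1\}\rangle\ge Q_Np_s\Big(1-\sum_j\delta_j\Big)\ge Q_Np_s/2. \tag{16}$$

*Step 2.* Let $\ell_j=-\ln Q_j$. Since $\Delta/p_s\ge2$, the definitions imply
$$\ell_j\le\ell_{j-1}+\frac k2\ell_{j-n}+Cj\ln(\Delta/p_s).$$
Because $\lambda^{j-1}+\frac k2\lambda^{j-n}=\lambda^j$, induction gives $\ell_j\le C\lambda^j\ln(\Delta/p_s)\sum_{i=1}^ji\lambda^{-i}$. The series converges, so $\ell_N\le C\lambda^s\ln(\Delta/p_s)$.

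By (16), $S_b\ge J\ge bQ_Np_s/2$. For large $b$, therefore,
$$\tfrac12\lambda^{S_b}\le\ln b-\ln(2S_b)\le\ell_N+\ln(1/p_s)\le C\lambda^s\ln(\Delta/p_s).$$
Thus $p_s\le\Delta\exp(-c\lambda^{S_b-s})$, which also holds if $p_s=0$.

*Step 3.* We have $\langle I_t^-\rangle\le S_b/b\le1$ and $p_s\le\sqrt{p_s}$. Hence
$$\langle(S_b-I_t)^+\rangle\le1+\langle I_t^-\rangle+\sum_{s=0}^{\lfloor S_b\rfloor}p_s\le2+\sqrt\Delta\sum_{i\ge0}\exp(-c\lambda^i/2)\le C\sqrt\Delta.$$
Since $\langle I_t\rangle\le J\le S_b$,
$$\Delta=2+\langle I_t-S_b\rangle+2\langle(S_b-I_t)^+\rangle\le2+C\sqrt\Delta.$$
This forces $\Delta\le C$. Finally, $J\ge\langle I_t\rangle\ge S_b-\Delta\ge S_b-C$. $\square$

*Proof of Theorem 3.* Use the ultrafilter and the quantity $\bar a\le2\nu$ from the proof of Proposition 1. The lower limit in the statement is at most $\bar a/\mu$. For the first claim it therefore suffices to show
$$J-J^*\ge c\sqrt n\,\bar a^2-C. \tag{17}$$
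By Proposition 2, $J^*\le J^\circ+C$. If $J>2K\sigma\sqrt n$, then (17) is immediate.

Otherwise put $R=\theta^2\bar a^2n$, where $\theta\in(0,\rho]$ is a small constant with $4\nu^2\theta^2\le\delta_1$ and $\delta_1$ is from Lemma 3. If $R<\sqrt n$, then $\sqrt n\,\bar a^2<\theta^{-2}$, and (17) follows from $J\ge J^*$. If $R\ge\sqrt n$, then (11) gives $\langle\psi_R(r_t)\rangle\ge\theta\rho\bar a^2n/4$. By (10),
$$J-J^\circ\ge\theta\sqrt n\,\bar a^2\Big(\frac{K\rho}{8\sigma}-C\theta^2\bar a\Big).$$
This proves (17) when $\theta$ is small enough.

Now consider a linear inflation rule, which we may assume has finite cost. With $d_t=Y_t-S+\nu/(\mu F)$, it satisfies (13) with $\mu F$ in place of $\alpha$. If $a_t$ and $a_{t+1}$ both exceed $-\nu$, then
$$w_{t-L}=\frac{a_t-a_{t+1}}{\mu F}-a_t-a_{t-L}e_{t-L}.$$
Otherwise $|w_{t-L}|\le(\bar w/\nu)(|a_t|+|a_{t+1}|)$. In both cases,
$$|w_{t-L}|\le C(1+1/F)(|a_t|+|a_{t+1}|+|a_{t-L}|).$$
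Since $\mathbb E|w_t|\ge\sigma^2/\bar w$, averaging gives $\bar a\ge c\min\{F,1\}$. The second claim now follows from (17). $\square$

*Proof of Theorem 4.* Again let $h=\bar v=1$. Assume $J<\infty$ and put $W=J+2$, so that $\langle|I_t|\rangle\le W$.

*Step 1.* We bound the parameters of the rule in terms of $W$. We have $\mathbb E[u_t]\,\mathbb E[x_t]=\mathbb E[I_t-I_{t-1}+v_t]$ and $u_0/2\le\mathbb E[u_t]\le1$. Lemma 1 gives $\nu_0\le\langle x_t\rangle\le2/u_0$. By Lemma 4 with $y=0$, there is $m_0=CW$ such that $\langle x_t\mathbb I\{x_t>m_0\}\rangle\le\nu_0/2$.

Given $\mathcal H_{t-n-1}$ and $u_{t-n}$, the position $Y_t$ equals a constant minus $v_{t-n}$. The density assumption therefore gives $\mathbb P[0<x_t\le m_0]\le Mm_0/F$. Hence $\nu_0/2\le Mm_0^2/F$, that is, $F\le CW^2$.

Averaging $x_t\ge F(S-Y_t)$ then gives $FS\le\langle x_t\rangle+F(W+L\langle x_t\rangle)\le CW^3$. Since $Y_{t+n}\ge I_t$,
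$$x_{t+n}\le CW^3+CW^2I_t^-. \tag{18}$$

*Step 2.* Let $N=\lceil4W\rceil+2$ and $m=C_3W^3$ for a large constant $C_3$. Consider the $\mathcal H_t$-measurable event
$$B_t=\{|I_t|\le2W\ \text{ and }\ x_{t+j}\le m\ \text{ for }1\le j\le L\}.$$
Markov's inequality and Lemma 4 give $\langle\mathbb I\{B_t\}\rangle\ge1/2-CW/m^2\ge1/4$. On $B_t$ we have $I_{t+j}\ge-2W-N$ for $0\le j\le N$. If $C_3$ is large enough, (18) shows that $x_{t+j}\le m$ on $B_t$ for all $1\le j\le N$.

Suppose in addition that $u_{t+j}\le1/(4m)$ and $v_{t+j}\ge3/4$ for $1\le j\le N$. Then $I_{t+N}\le2W-N/2\le-1$. These conditions are independent of $B_t$, so (2) yields
$$W\ge J\ge\frac b4\Big(\frac{(4m)^{-k}\,4^{-M}}M\Big)^N.$$
Taking logarithms gives $\ln b\le CW\ln W$. For large $b$, this implies $J=W-2\ge c\ln b/\ln\ln b$. The final assertion follows from Theorem 2. $\square$
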